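# Information in the spike correlations of threshold-crossing neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the Shannon information about a white Gaussian stimulus grows with the number $N$ of threshold-crossing neurons that encode it. Each neuron filters the stimulus together with white Gaussian noise, and spike times are observed exactly. For a double-exponential filter, bounded thresholds, and any fixed positive amount of private noise, the information per unit time is of order $\sqrt{N\log N}$. A vanishing fraction of the spikes, those in short bursts, already attains this order. Poisson neurons with the same trial-averaged responses reach only $\sqrt N$. If the noise is entirely shared and the thresholds are evenly spaced, the information is of order $N$, so shuffling trials leaves a vanishing fraction of it. For filters with power spectrum comparable to $(1+\omega^2)^{-H-3/2}$, $0<H<1$, the same laws hold with the square root replaced by the power $1/(1+2H)$. The upper and lower bounds match up to constant factors.

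## 1 Introduction

A basic question about a neural code is how much it depends on correlations between spikes. The usual test compares a population with surrogates that have the same trial-averaged responses. Shuffling trials removes the noise correlations between neurons (Averbeck, Latham, & Pouget, 2006). Replacing each spike train by a Poisson process also removes those within a neuron.

Theory for large populations has mainly concerned stimuli described by a few parameters. With independent neurons the Shannon information then grows as $\log N$ (Brunel & Nadal, 1998), and the effect of correlations has been studied through the Fisher information (Abbott & Dayan, 1999; Shamir & Sompolinsky, 2006; Josić et al., 2009; Moreno-Bote et al., 2014).

For time-varying stimuli, experiments show that spike pairs and bursts carry information of their own (Brenner et al., 2000; Eyherabide et al., 2008). Analytical results are available for short windows (Panzeri et al., 1999), for single neurons (Dettner, Münzberg, & Tchumatchenko, 2016), and for large populations scaled so that the total information stays finite (Rahnama Rad & Paninski, 2011). They do not give the growth with $N$ at fixed stimulus strength, where a larger population resolves finer temporal detail.

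We find this growth in the threshold-crossing model of Burak, Lewallen, and Sompolinsky (2009); see also Tchumatchenko et al. (2010). Correlations in this model are produced by the spiking mechanism. Burak et al. showed that, for a typical causal filter, the spike auto-correlation has a nonzero limit at short lags, and Schwalger (2021) obtained the limit for time-dependent input. Burak et al. also showed that neurons with identical inputs and nearby thresholds fire in sequence, with short latencies. Their work and that of Tchumatchenko and Wolf (2011) established that these neurons respond to the derivative of their potential.

We show that correlations within neurons, and noise correlations between neurons, can each multiply the information by a factor that diverges with $N$. We also show that, at any fixed positive level of private noise, correlations of all orders together gain only a logarithmic factor over Poisson firing. The main difficulty is that the likelihood of a spike train is not known in closed form. We avoid it by constructing perturbations of the potential that leave every spike in place.

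Section 2 defines the model. Sections 3 and 4 treat private and shared noise, and Section 5 compares the results with Poisson neurons. The longer proofs are in the appendices.

## 2 Formalism and assumptions

Let the stimulus $s$ and the noises $\xi_0,\xi_1,\dots,\xi_N$ be independent standard Gaussian white noises. The generating potential of neuron $i$ is
$$g_i=f\circ(s+\beta\xi_0+\alpha\xi_i),\tag{1}$$
where $\circ$ denotes convolution. Thus $\alpha$ is the amplitude of private noise and $\beta$ that of shared noise. We write
$$X_0=f\circ s,\qquad Y_i=f\circ\xi_i,\qquad X=X_0+\beta Y_0,$$
so that $g_i=X+\alpha Y_i$. The correlation function of $X_0$ is denoted by $w$.

Neuron $i$ spikes when $g_i-\theta_i$ changes sign from negative to positive. Let $D_i$ be its set of spike times in $(0,T)$, and let $D=(D_1,\dots,D_N)$. We study the mutual information, in nats,
$$I_N=I(s;D)=I(X_0;D).$$

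Throughout, the filter is real and satisfies, for some $0<H<1$,
$$|\hat f(\omega)|^2\asymp(1+\omega^2)^{-H-3/2},\qquad\omega\in\mathbb R.\tag{2}$$
Here $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means that both $a\lesssim b$ and $b\lesssim a$ hold. Constants may depend on $f,\alpha,\beta$ and on the fixed bounds in each statement. They never depend on $N$, $T$, or the time scales $u,\ell,L$ used below.

### A specific form for $f$

The main example of Burak et al. is the double-exponential filter, for which
$$|\hat f(\omega)|^2=\frac1{(1+\tau_1^2\omega^2)(1+\tau_2^2\omega^2)},\qquad \tau_1,\tau_2>0 .$$
It has $H=1/2$, and includes the alpha filter $\tau_1=\tau_2$.

### Properties of the potential

Let $\mathcal H$ be the space of functions $k=f\circ e$ with $e\in L^2$, normed by $\|k\|=\|e\|_{L^2}$. The Gaussian variable $\xi_i(k)=\int e\,\xi_i\,dt$ has variance $\|k\|^2$, and
$$\operatorname{Cov}\big(\xi_i(k),Y_i(t)\big)=k(t).\tag{3}$$
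By (2), $\mathcal H$ is the Sobolev space of order $H+3/2$ with an equivalent norm. Its elements are $C^1$. For a fixed smooth, compactly supported $\psi$,
$$\|\psi((\cdot-t)/\ell)\|\lesssim\ell^{-1-H},\qquad0<\ell\le1.\tag{4}$$
Assumption (2) also gives $E|Y_i'(t)-Y_i'(0)|^2\lesssim|t|^{2H}$. By Kolmogorov's continuity estimate the paths are $C^1$, and for each $p\geq 1$
$$E\sup_{|t|\le\ell}|Y_i'(t)-Y_i'(0)|^p\lesssim\ell^{pH},\qquad0<\ell\le1.\tag{5}$$

We use Rice's formula in the following form (Azaïs & Wschebor, 2009, Chapters 3 and 6). Let $g$ be a Gaussian process, not necessarily centered, with $C^1$ paths and nondegenerate values at distinct times. The expected density of $n$-tuples of distinct upcrossings of $\theta$ is
$$c_n(t_1,\dots,t_n)=p(\theta,\dots,\theta)\,E\Big[\prod_jg'(t_j)^+\,\Big|\,g(t_1)=\dots=g(t_n)=\theta\Big],\tag{6}$$
where $p$ is the density of $(g(t_1),\dots,g(t_n))$. Nondegeneracy holds here by (3), since $\mathcal H$ contains all smooth compactly supported functions. In particular, the firing rates are
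$$r_i=\frac1{2\pi}\sqrt{\frac{-w''(0)}{w(0)}}\exp\Big[-\frac{\theta_i^2}{2(1+\alpha^2+\beta^2)w(0)}\Big].$$

## 3 Information with private noise

Define the time scale $u_N=(N\log N)^{-1/(1+2H)}$.

**Theorem 1.** *Assume (2), and fix $\alpha>0$, $\beta\ge0$ and $\Theta<\infty$. For all sufficiently large $N$, all $T\ge1$, and all thresholds $\theta_i\in[-\Theta,\Theta]$,*
$$I_N\asymp T\,(N\log N)^{1/(1+2H)}.$$
*The upper bound holds for arbitrary real thresholds. The lower bound remains true if one keeps only the spikes that lie within $\sqrt{u_N}$ of another spike of the same neuron. Their expected number is a fraction $O(u_N^H)$ of the expected total.*

The upper bound is proved in Appendices A and B, and the lower bound in Appendices C and D.

The following informal count explains the logarithm. A detail of the potential of duration $u$ changes its slope by about $u^H$. Pairs of spikes at a short lag $\ell$ have density of order $\ell^{2H-1}$, and the slope at such spikes is only about $\ell^H$. For $\ell>u$, the detail therefore changes the density of pairs by a fraction $(u/\ell)^H$. The squared signal-to-noise ratio per neuron is about
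$$u\int_u^1\ell^{2H-1}(u/\ell)^{2H}\,d\ell=u^{1+2H}\log(1/u),$$
with an equal contribution from each octave of lags. Hence $N$ neurons resolve details down to $u\approx u_N$, and there are about $T/u_N$ of these.

For the double-exponential filter the theorem gives $I_N\asymp T\sqrt{N\log N}$. In this case $\ell^{2H-1}$ is constant, which corresponds to the nonzero short-lag limit of the auto-correlation found by Burak et al.

## 4 Information with shared noise

When $\alpha=0$, all neurons have the same potential $g$. If their thresholds are equal, the population is no more informative than one neuron. Distinct thresholds remove this redundancy.

**Theorem 2.** *Assume (2), let $\alpha=0$ and $\beta>0$, and let the thresholds be distinct. For every $N$ and $T$,*
$$I_N\ge\frac T2\Big[\log\Big(1+\frac1{\beta^2}\Big)-\frac1{1+\beta^2}\Big]\sum_{i=1}^Nr_i,\tag{7}$$
*and the bracket is positive. If the thresholds are at mutual distance at least $c/N$ for a fixed $c>0$, then $I_N\lesssim TN$ for $T\ge1$.*

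*Proof of (7).* Put $p=1/(1+\beta^2)$. Then $X_0=pg+W$, where $W$ is independent of $g$ and has correlation function $(1-p)w$.

Fix a response $D$ with $n$ spikes in total. The spike times $t_1,\dots,t_n$ are distinct, and $D$ determines the vector $\mathbf g=(g(t_j))_j$, whose entries are thresholds. The vector $(X_0(t_j))_j$ has prior law $\mathcal N(0,\Sigma)$, with $\Sigma$ nonsingular. Its law given $D$ is $\mathcal N(p\mathbf g,(1-p)\Sigma)$. The relative entropy of the second law with respect to the first is
$$\frac n2\big[-\log(1-p)-p\big]+\frac{p^2}2\,\mathbf g^{T}\Sigma^{-1}\mathbf g .$$
By data processing, the relative entropy of the whole posterior of $X_0$ with respect to its prior is at least this large. We drop the last term and average over $D$, using $En=T\sum_ir_i$. ∎

The upper bound is proved at the end of Appendix B.

At fixed $N$ and $T$, the spike times converge almost surely as $\alpha\to0$, because almost surely $g$ has no tangency with a threshold and no crossing at $0$ or $T$. Mutual information is lower semicontinuous, so (7) also bounds $\liminf_{\alpha\to0}I_N$. At fixed $\alpha>0$, however, Theorem 1 gives $I_N/N\to0$. The limits of weak private noise and large population thus do not commute.

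## 5 Comparison with Poisson neurons

Let $\nu=\sqrt{\alpha^2+\beta^2}>0$. By (6), the trial-averaged firing rate of neuron $i$ is $R_i(X_0(t),X_0'(t))$, where
$$R_i(x,x')=\frac{e^{-(\theta_i-x)^2/(2\nu^2w(0))}}{\sqrt{2\pi\nu^2w(0)}}\;E\big(x'+\nu Y_1'(0)\big)^+.\tag{8}$$
The *Poisson surrogate* consists of Poisson processes with these rates, independent given $s$. We also consider one-dimensional linear-nonlinear (LN) neurons, which are conditionally independent Poisson processes with rates $\Phi_i(X_0(t))$.

**Theorem 3.** *Assume (2), and let $N$ be sufficiently large and $T\ge1$.*

*(a) For fixed $\nu>0$ and thresholds in $[-\Theta,\Theta]$, the Poisson surrogate has $I_N\asymp TN^{1/(1+2H)}$.*

*(b) Let the $\Phi_i$ be positive and $C^1$, with the expectations of $\Phi_i$ and $\Phi_i'^2/\Phi_i$ at $X_0(0)$ bounded uniformly in $i$ and $N$. Then the LN population has $I_N\lesssim TN^{1/(3+2H)}$.*

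The proof is in Appendix E. The exponent in (b) is the one familiar from Gaussian process regression with noisy samples; compare Seeger, Kakade, and Foster (2008).

### Removing correlations

Take $N$ evenly spaced thresholds in a fixed interval, with entirely shared noise of amplitude $\nu$. Shuffling takes each neuron's response from a separate presentation of the same stimulus, which turns $(\alpha,\beta)=(0,\nu)$ into $(\nu,0)$. Theorems 1–3 give the following orders for $I_N/T$.

| Response | General $H$ | Double-exponential filter |
|---|---|---|
| Intact | $N$ | $N$ |
| Shuffled | $(N\log N)^{1/(1+2H)}$ | $\sqrt{N\log N}$ |
| Poisson surrogate | $N^{1/(1+2H)}$ | $\sqrt N$ |

The three populations have identical trial-averaged responses to each stimulus. Each row carries a vanishing fraction of the information in the row above it.

## 6 Summary

For filters satisfying (2) and bounded thresholds, any fixed amount of private noise leads to an information rate of order $(N\log N)^{1/(1+2H)}$. Neither the arrangement of the thresholds nor additional shared noise changes this order. It is attained by a decoder that sums over pairs of closely spaced spikes, and it exceeds that of the Poisson surrogate by a diverging factor. With entirely shared noise and evenly spaced thresholds, the information is proportional to $N$.

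The last result is compatible with the view that input noise limits information (Moreno-Bote et al., 2014). With shared noise, every estimate of $X_0(t)$ has mean square error at least $w(0)\beta^2/(1+\beta^2)$. The Shannon information grows because more stimulus components are resolved, each with bounded accuracy.

The results use a stimulus of unlimited bandwidth and exact spike times, and they do not determine the constant prefactors. Smoother filters, for which Burak et al. found that short intervals are suppressed, are not covered. Neither are neurons with a reset.

## Appendix A: From Fisher information to mutual information

In this appendix $X$ may also stand for $X_0$. For $k\in\mathcal H$, let $p_b(D)$ be the likelihood of the response when $X$ is replaced by $X+bk$. Define the score and the mean Fisher information by
$$Z(k)=\partial_b\log p_b(D)\big|_{b=0},\qquad J(k)=E\,Z(k)^2.$$
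We need the following properties:

- $p_b$ is positive and $C^1$ in $b$;
- $Z(k)$ is linear in $k$, and $E[Z(k)\mid X]=0$;
- $J$ is a bounded quadratic form, and $J(k)=0$ if $k$ vanishes on $[0,T]$.

With private noise, the Cameron–Martin formula gives the likelihood ratio of $D_i$ as
$$E\big[\exp\big(b\,\xi_i(k)/\alpha-b^2\|k\|^2/(2\alpha^2)\big)\,\big|\,X,D_i\big].$$
The neurons are independent given $X$. Hence $Z(k)=\alpha^{-1}\sum_iE[\xi_i(k)\mid X,D_i]$, and
$$J(k)=\alpha^{-2}\sum_iE\big(E[\xi_i(k)\mid X,D_i]\big)^2\le N\alpha^{-2}\|k\|^2.\tag{9}$$
If $k$ vanishes on $[0,T]$, then by (3) $\xi_i(k)$ is independent of $Y_i$ on that interval. All three properties follow. When $\alpha=0$, the same argument applied to $X_0$ gives
$$J(k)=\beta^{-2}E\big(E[\xi_0(k)\mid X_0,D]\big)^2\le\beta^{-2}\|k\|^2.\tag{10}$$

Call $h\in\mathcal H$ a *bump of width $u$* if it is supported in an interval of length $2u$, $|h'|\le u^H$, and $\|h\|\le1$. Such a function has $|h|\le u^{1+H}$. Let $J_u$ be the supremum of $J$ over these bumps.

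**Lemma 1.** *There are constants $A,C$ such that, for $T\ge1$,*
$$I(X;D)\lesssim T\sum_{u=A,\,A/2,\,A/4,\dots}\frac1u\log(1+CJ_u).\tag{11}$$

*Proof.* We may assume that the sum is finite. Let $(k_n)$ be an orthonormal basis of $\mathcal H$. Write $X=\sigma\sum_nb_nk_n$, where $\sigma$ is a constant and the $b_n$ are independent standard normal variables. By the chain rule and independence,
$$I(X;D)\le\sum_nI\big(b_n;D\mid(b_m)_{m\ne n}\big).$$
The density of $b_n$, given $D$ and the other coordinates, has logarithmic derivative $-b_n+\sigma Z(k_n)$. Its Fisher information therefore has mean $1+\sigma^2J(k_n)$. A density with Fisher information $F$ has entropy at least $\frac12\log(2\pi e/F)$ (Stam, 1959). Jensen's inequality now gives
$$I(X;D)\le\tfrac12\sum_n\log\big(1+\sigma^2J(k_n)\big).\tag{12}$$
This is the inequality of Efroimovich (1979), applied to each coordinate.

Take compactly supported orthonormal wavelets of class $C^3$, including the scaling functions at level $0$. After multiplying those of level $j\ge0$ by $2^{-j(H+3/2)}$, they form a Riesz basis $(h_m)$ of the Sobolev space $\mathcal H$ (Meyer, 1992, Chapters 2 and 3). Up to one constant factor, those of level $j$ are bumps of width $A2^{-j}$. Only $O(T2^j)$ of them meet $[0,T]$.

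The matrix $\mathbf J$ of the form $J$ in this basis thus has finite trace. So $J$ has an orthonormal eigenbasis in $\mathcal H$, which we use in (12). By the min–max principle, the eigenvalues of $J$ are at most a constant times those of $\mathbf J$. Finally, concavity gives
$$\operatorname{tr}\log(1+C\mathbf J)\le\sum_m\log\big(1+CJ(h_m)\big),$$
and (11) follows. ∎

For $a>1$ and $N\ge2$, the lemma yields
$$\begin{aligned}J_u\lesssim Nu^a&\ \Longrightarrow\ I(X;D)\lesssim TN^{1/a},\\ J_u\lesssim Nu^a\log(2+1/u)&\ \Longrightarrow\ I(X;D)\lesssim T(N\log N)^{1/a}.\end{aligned}\tag{13}$$
To see this, let $u_*=N^{-1/a}$ or $(N\log N)^{-1/a}$, respectively, and fix $a'\in(1,a)$. Then $J_u\lesssim(u/u_*)^a$ for $u\ge u_*$, and $J_u\lesssim(u/u_*)^{a'}$ for $u\le u_*$. Both parts of the sum in (11) are $O(1/u_*)$.

## Appendix B: Fisher information of threshold crossings

Consider one potential $g=X+\alpha Y$, with $Y=f\circ\xi$, and a bump $h$ of width $u\le1/4$. By stationarity we take $h$ to be supported in $Q=[-u,u]$. The position of the observation window plays no role below.

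### Perturbations that preserve the spikes

Let $U=\sum_ac_a(g)k_a$ be a finite sum, where $k_a\in\mathcal H$ and the coefficients are bounded, locally Lipschitz functions of $g\in C^1[-1,1]$. Write $\partial_k$ for the derivative with respect to $g$ in the direction $k$. The Gaussian divergence of $U$ is
$$\delta(U)=\sum_a\big[c_a\,\xi(k_a)-\alpha\,\partial_{k_a}c_a\big].$$
Representing a score as the conditional mean of a divergence is a known device (Gobet, 2001). We need the following version.

**Lemma 2.** *Let $D$ record the upcrossings by $g$ of one or several thresholds. Suppose that $E\,\delta(U)^2<\infty$ and that, for each threshold $\theta$,*
$$|h(t)-U(t)|\le C\,|g(t)-\theta|\quad\text{for all paths }g\text{ and all }t.\tag{14}$$
*Then $E\big(E[\xi(h)\mid X,D]\big)^2\le E\,\delta(U)^2$.*

*Proof.* Let $\mathcal E$ be the span of $h$ and the $k_a$. Write $Y=x+Y^\perp$, where $x$ is standard Gaussian in $\mathcal E$ and independent of $Y^\perp$. Condition on $X$ and $Y^\perp$.

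Then $V=h-U$ is a bounded, locally Lipschitz vector field on $\mathcal E$. By (14) and Gronwall's inequality, its flow preserves the sign of $g(t)-\theta$ at every $t$. It therefore preserves every bounded measurable function $F$ of $(X,D)$.

The change of variables formula for the flow gives $\int F\operatorname{div}(\zeta V)\,dx=0$ for all smooth compactly supported $\zeta$. Take $\zeta$ to be the Gaussian density times a cutoff tending to one. This gives $E[F\,\delta(V)]=0$. Since $\delta(V)=\xi(h)-\delta(U)$, we obtain $E[\xi(h)\mid X,D]=E[\delta(U)\mid X,D]$, and Jensen's inequality completes the proof. ∎

### Construction for one threshold

Put $z=g-\theta$ and $v=z'(0)$, and define
$$M=1+\sup_{|t|\le1}\frac{|z'(t)-v|}{u^H(1+|t|/u)},\qquad\lambda=\frac{|v|}{Mu^H},\qquad\mu=\frac{|z(0)|}{Mu^{1+H}}.$$
Apply (5) on the intervals $|t|\le\min(2^ju,1)$ and sum the series $\sum_j2^{-j(1-H)}$. This shows that each moment of $M$ is bounded uniformly in $u$.

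Fix $L\in[u,1/2]$, and let $K$ be the largest integer with $2^Ku\le L$. For $0\le j\le K$, the definition of $M$ gives
$$\lambda\ge2^{j+3}\quad\Longrightarrow\quad|z'(t)-v|\le\tfrac38|v|\ \text{ and }\ |z'(t)|\ge5u^H\quad\text{for }|t|\le2^{j+1}u.\tag{15}$$

On the open set $\lambda>4$, the derivative $z'$ does not vanish on $[-2u,2u]$. There we put $y=h(t_*)$ if $z$ has a zero $t_*\in Q$, and $y=0$ otherwise. Since $h$ is $C^1$ and vanishes outside $Q$, the implicit function theorem shows that $y$ is $C^1$ on this set.

Choose a smooth $\phi$, with $0\le\phi\le1$, that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. Put $\phi_j(t)=\phi(t/(2^ju))$. Let $\eta$ be a smooth nondecreasing function that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Define the weights
$$\rho_j=\eta(\lambda/2^{j+3})-\eta(\lambda/2^{j+4})\quad(0\le j<K),\qquad\rho_K=\eta(\lambda/2^{K+3}),$$
$$\rho_{\rm near}=[1-\eta(\lambda/8)]\,[1-\eta(\mu/20)],\qquad\rho_{\rm far}=[1-\eta(\lambda/8)]\,\eta(\mu/20).$$
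They are nonnegative and sum to one. Set
$$U=\rho_{\rm near}\,h+y\sum_{j=0}^K\rho_j\phi_j .$$
At a steep crossing, $U$ replaces $h$ by a wider plateau that has the same value at the spike time.

**Lemma 3.** *This field satisfies (14), and uniformly in $\theta\in\mathbb R$,*
$$E\,\delta(U)^2\lesssim u^{1+2H}\log(1/u)+u\,(u/L)^{2+2H}.\tag{16}$$

*Proof.* **Step 1: condition (14).** We have
$$h-U=\rho_{\rm far}h+\sum_j\rho_j(h-y\phi_j).$$
If $\rho_{\rm far}\ne0$, then $\lambda\le16$ and $\mu\ge20$. On $Q$ this gives $|z'|\le18Mu^H$, and hence $|z|\ge2Mu^{1+H}\ge|h|$.

If $\rho_j\ne0$, then (15) applies. When $z$ has no zero in $Q$, we have $y=0$ and $|z(t)|\ge5u^H\operatorname{dist}(t,\partial Q)\ge|h(t)|$ on $Q$. When $z$ has a zero $t_*\in Q$, the function $h-y\phi_j$ vanishes at $t_*$, has slope $O(u^H)$, and is supported in $|t|\le2^{j+1}u$. On that interval $|z(t)|\ge5u^H|t-t_*|$. This proves (14).

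**Step 2: two Gaussian estimates.** Let $G$ be centered and jointly Gaussian with $g$, with variance at most one. We claim that, for $a,b>0$,
$$E\big[(1+G^2)\,\mathbf 1\{|z(0)|\le aM,\ |v|\le bM\}\big]\lesssim ab,\tag{17}$$
$$E\big[(1+G^2)\,\mathbf 1\{|z(0)|\le2u|v|\}\big]\lesssim u.\tag{18}$$
Regress $g$ and $G$ on $\zeta=(g(0),g'(0))$, whose two components are independent. The quantity $M-1$ is a seminorm of $g$ with bounded mean. By Jensen's inequality, the two regression coefficients of $g$ have bounded seminorm. Hence
$$M\le\tilde M+C|\zeta|,\qquad|G|\le|\tilde G|+C|\zeta|,$$
where $(\tilde M,\tilde G)$ is independent of $\zeta$ and has bounded moments.

Condition on $(\tilde M,\tilde G)$. On the shell $n\le|\zeta|<n+1$, the density of $\zeta$ is $O(e^{-cn^2})$. The two events restrict $\zeta$ in this shell to sets of area $O(ab(\tilde M+n+1)^2)$ and $O(u(n+1)^2)$, respectively. Summing over $n$ and averaging proves the claim.

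**Step 3: the divergence.** Since $\phi_j=1$ on $Q$, we have $\partial_{\phi_j}y=-h'(t_*)/z'(t_*)$, read as zero if $z$ has no zero in $Q$. Therefore
$$\delta(U)=\big[\rho_{\rm near}\xi(h)-\alpha\partial_h\rho_{\rm near}\big]+\sum_{j=0}^Ky\big[\rho_j\xi(\phi_j)-\alpha\partial_{\phi_j}\rho_j\big]+\alpha\,\eta(\lambda/8)\frac{h'(t_*)}{z'(t_*)}.\tag{19}$$

The first bracket vanishes unless $\lambda\le16$ and $\mu\le40$. We have $|\partial_hM|\le2$, $|\partial_hv|\le u^H$ and $|\partial_hz(0)|\le u^{1+H}$, so $|\partial_h\rho_{\rm near}|\lesssim1$. By (17), this bracket has second moment $O(u^{1+2H})$.

All remaining terms vanish unless $\lambda\ge8$ and $z$ has a zero in $Q$. By (15), this implies $|z(0)|\le2u|v|$.

Consider the sum over $j$. By (4), $|y\,\xi(\phi_j)|\lesssim2^{-j(1+H)}|G_j|$, where $G_j=\xi(\phi_j)/\|\phi_j\|$. The function $\phi_j'$ vanishes on $|t|\le2^ju$, so $\partial_{\phi_j}v=0$ and $|\partial_{\phi_j}M|\lesssim4^{-j}u^{-1-H}$. It follows that $|y\,\partial_{\phi_j}\rho_j|\lesssim4^{-j}$.

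Apart from $y\rho_K\xi(\phi_K)$, the terms with index $j$ vanish unless $\lambda\le2^{j+5}$. Apply (17) with $a=2^{j+6}u^{1+H}$ and $b=2^{j+5}u^H$. The $L^2$ norms of these terms then sum to at most
$$C\sum_j\big(2^{-j(1+H)}+4^{-j}\big)\,2^ju^{1/2+H}\lesssim u^{1/2+H}.$$
By (18), the term $y\rho_K\xi(\phi_K)$ has second moment $O(u(u/L)^{2+2H})$.

The last term of (19) is $O(u^H/|v|)$, and vanishes unless $|v|\ge8u^H$ and $|z(0)|\le2u|v|$. Its second moment is at most
$$Cu^{2H}\int_{8u^H}^\infty\frac{uv}{v^2}\,e^{-cv^2}dv\lesssim u^{1+2H}\log(1/u).$$
This proves (16). ∎

### The upper bound in Theorem 1

Take $L=1/2$. Equation (9) and Lemmas 2 and 3 give
$$J_u\lesssim Nu^{1+2H}\log(2+1/u)$$
for $u\le1/4$. For $1/4<u\le A$ the same bound follows from (9) alone. Since $I_N\le I(X;D)$, the result follows from (13). ∎

### The upper bound in Theorem 2

We use the construction above with $X_0,\beta,\xi_0$ in place of $X,\alpha,\xi$. The thresholds are separated by at least $\Delta=\min(c,1/4)/N$. For $u\le\Delta$, put
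$$L=\sqrt{u\Delta},\qquad B=\sqrt{\Delta/u},\qquad M_1=1+\sup_{|t|\le1}|g'(t)|,\qquad\gamma=1-\eta(1000M_1/B).$$
Let $U_i$ be the field of Lemma 3 for the threshold $\theta_i$, and set
$$U=(1-\gamma)h+\gamma\sum_iU_i .$$

On the support of $\gamma$ we have $M_1\le B/500$. There $Mu^{1+H}\le2M_1u\le\Delta/250$, and $|g(t)-g(0)|\le\Delta/250$ for $|t|\le2L$. Hence $U_i$ and $\delta(U_i)$ vanish unless $|g(0)-\theta_i|<\Delta/4$. So $h-U=\gamma(h-U_i)$, where $\theta_i$ is the threshold nearest to $g(0)$.

Condition (14) holds for this threshold by Lemma 3. It holds for the others because $h-U$ is $O(u)$ and is supported in $|t|\le2L$, where they are at distance at least $\Delta/4$ from $g$.

The difference $\delta(U)-\gamma\sum_i\delta(U_i)$ is $O(1+|\xi(h)|)$, and vanishes unless $M_1\ge B/1000$. All moments of $M_1$ are finite, so this difference has second moment $O(B^{-4})$. At most one term of $\gamma\sum_i\delta(U_i)$ is nonzero. By (10), Lemma 2 and (16),
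$$J_u\lesssim(Nu)^2+Nu^{1+2H}\log(1/u),\qquad u\le\Delta.$$
For $u>\Delta$ we use $J_u\le\beta^{-2}$. Each range contributes $O(TN)$ to (11). ∎

## Appendix C: Spike correlations at short times

Throughout this appendix $|\theta|\le\Theta$. The first estimate follows the conditional-variance method of Cuzick (1975).

**Lemma 4.** *Let $2\le n\le4$ and $t_1<\dots<t_n\le t_1+1$. Put $d_j=t_{j+1}-t_j$ and $d_0=1$. The correlation functions of one neuron satisfy*
$$c_n(t_1,\dots,t_n)\lesssim\prod_{j=1}^{n-1}\frac{d_j^{2H-1}}{\max(d_{j-1},d_j)^{2H}}.\tag{20}$$

*Proof.* Suppose that $k\in\mathcal H$ vanishes at $t_1,\dots,t_j$ and that $k(t_{j+1})=1$. By (3) and the Cauchy–Schwarz inequality, the variance of $g(t_{j+1})$ given the earlier values is at least $c\|k\|^{-2}$.

If $d_j>d_{j-1}$, take $k(t)=\phi(2(t-t_{j+1})/d_j)$, with $\phi$ as in Appendix B. Otherwise take
$$k(t)=\frac{t-t_j}{d_j}\,\tilde\phi\Big(\frac{t-t_j}{d_{j-1}}\Big),$$
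where $\tilde\phi$ is smooth, equals $1$ on $[0,1]$, and is supported in $(-1,2)$. By (4), the density in (6) satisfies
$$p(\theta,\dots,\theta)\lesssim\prod_{j=1}^{n-1}d_j^{-1}\max(d_{j-1},d_j)^{-H}.$$

Put $d_n=1$. Let $W_j$ be $g'(t_j)$ minus the difference quotient of $g$ between $t_j$ and its nearest neighbor. By (5), $W_j$ has standard deviation $O(\min(d_{j-1},d_j)^H)$. Under the conditioning in (6), it equals $g'(t_j)$.

Conditioning does not increase the variance of $W_j$. Its conditional mean is at most its standard deviation times $(\boldsymbol\theta^T\Sigma^{-1}\boldsymbol\theta)^{1/2}$, where $\Sigma$ is the covariance matrix of the $g(t_j)$ and $\boldsymbol\theta=(\theta,\dots,\theta)$. This factor is bounded, by (3) applied to a smooth function equal to $\theta$ on $[t_1,t_1+1]$.

By Hölder's inequality, the conditional expectation in (6) is $O\big(\prod_{j=1}^n\min(d_{j-1},d_j)^H\big)$. Multiplying the two bounds gives (20). ∎

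### The pair density given the common potential

For a function $k$ and $0<\ell\le1$, put $\bar k=(k(t+\ell)-k(t))/\ell$ and
$$k^\ell(t)=\Big(k(t),\ \bar k,\ \frac{k'(t)-\bar k}{\ell^H},\ \frac{k'(t+\ell)-\bar k}{\ell^H}\Big).$$
Let $\Sigma_\ell$ be the covariance matrix of $Y_i^\ell(t)$. By (5), its eigenvalues are bounded above uniformly in $\ell$.

They are also bounded below. By (3), it suffices to realize each unit vector as $k^\ell(t)$ with $\|k\|\lesssim1$. Taking $t=0$, the four functions
$$\phi(x),\qquad x\phi(x),\qquad\ell^Hx\,\phi(4x/\ell),\qquad\ell^H(x-\ell)\,\phi(4(x-\ell)/\ell)$$
do so, by (4).

Write $n_\Sigma$ for the centered Gaussian density with covariance $\Sigma$. In these coordinates, (6) shows that the density of spike pairs at $(t,t+\ell)$, given $X$, is
$$\ell^{2H-1}G_\ell\big(X^\ell(t)\big),\qquad G_\ell(x)=\int_0^\infty\!\!\int_0^\infty q_1q_2\,n_{\alpha^2\Sigma_\ell}\big((\theta,0,q_1,q_2)-x\big)\,dq_1dq_2.\tag{21}$$
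The bounds on $\Sigma_\ell$ give
$$|\nabla G_\ell(x)|\lesssim1+|x|^2.\tag{22}$$
Integrating by parts in $q_1$ and then averaging over $X$, we also obtain
$$E\,\partial_3G_\ell\big(X^\ell(t)\big)=\int_0^\infty\!\!\int_0^\infty q_2\,n_{(1+\alpha^2+\beta^2)\Sigma_\ell}(\theta,0,q_1,q_2)\,dq_1dq_2\gtrsim1.\tag{23}$$

## Appendix D: Decoding from spike pairs

We prove the lower bound in Theorem 1. Let $u$ be small, and put $\Lambda=\log(1/u)$. Choose at least $cT/u$ disjoint intervals $Q_m=[t_m-u,t_m+u]$ in $(0,T/2)$. Fix a nonzero smooth $\psi$ supported in $(-1,1)$, and put
$$h_m(t)=u^{1+H}\psi\Big(\frac{t-t_m}u\Big),\qquad e_m(t)=\psi'\Big(\frac{t-t_m}u\Big).$$

### Stimulus components

The $h_m$ have disjoint supports, and $(1+\omega^2)^{H+3/2}\lesssim u^{-3-2H}(1+u^6\omega^6)$. Plancherel's identity therefore gives $\|\sum_mx_mh_m\|^2\lesssim\sum_mx_m^2$.

Define $s(h_m)$ in the same way as $\xi_i(k)$. The vector $(s(h_m))_m$ then has covariance matrix $\Gamma$ with $c_1^2\Gamma\le1$, for a constant $c_1>0$. To $c_1(s(h_m))_m$ add a centered Gaussian vector with covariance $1-c_1^2\Gamma$, independent of everything else. The resulting variables $a_m$ are independent standard normal, and
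$$\operatorname{Cov}(a_m,X(t))=\operatorname{Cov}(a_m,X_0(t))=c_1h_m(t).$$

For any nonzero square-integrable statistics $S_m$ of the response,
$$I_N\ge I\big(s;(S_m)_m\big)\ge\sum_mI(a_m;S_m)\ge\frac12\sum_m\frac{(E\,a_mS_m)^2}{E\,S_m^2}.\tag{24}$$
The second inequality uses data processing and the independence of the $a_m$. For the third, the best estimate of $a_m$ proportional to $S_m$ has mean square error $\epsilon=1-(Ea_mS_m)^2/ES_m^2$. The Gaussian maximum-entropy bound then gives $I(a_m;S_m)\ge-\frac12\log\epsilon$.

We choose $S_m=\sum_iS_{m,i}$, where
$$S_{m,i}=\sum_{\substack{t,t'\in D_i\\4u\le t'-t\le\sqrt u}}\frac{e_m(t)}{(t'-t)^H}.$$
By (21), with $\theta=\theta_i$,
$$E[S_{m,i}\mid X]=\int_{4u}^{\sqrt u}\ell^{H-1}\int e_m(t)\,G_\ell\big(X^\ell(t)\big)\,dt\,d\ell.\tag{25}$$

### The signal

For $t\in Q_m$ and $4u\le\ell\le\sqrt u$,
$$h_m^\ell(t)=\big(0,\,0,\,(u/\ell)^He_m(t),\,0\big)+O\big((u/\ell)^{1+H}\big).$$
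Gaussian integration by parts gives $E[a_mG_\ell(X^\ell(t))]=c_1h_m^\ell(t)\cdot E\nabla G_\ell(X^\ell(t))$. By (22), (23) and (25), for small $u$,
$$E\,a_mS_{m,i}\ge c\,u^{1+H}\int_{4u}^{\sqrt u}\frac{d\ell}\ell-Cu^{2+H}\int_{4u}^\infty\frac{d\ell}{\ell^2}\gtrsim u^{1+H}\Lambda.\tag{26}$$

### Fluctuations common to all neurons

Since $\int e_m=0$, we may subtract $G_\ell(X^\ell(t_m))$ in (25). By (5), for $t\in Q_m$ the vector $X^\ell(t)-X^\ell(t_m)$ has $L^4$ norm $O((u/\ell)^H)$. Using (22) and the inequalities of Hölder and Minkowski,
$$\big\|E[S_{m,i}\mid X]\big\|_{L^2}\lesssim\int_{4u}^{\sqrt u}\ell^{H-1}\,u\,(u/\ell)^H\,d\ell\lesssim u^{1+H}\Lambda.\tag{27}$$

### Fluctuations of one neuron

We have $|S_{m,i}|\lesssim n\sum x^{-H}$. Here $n$ counts the spikes in $Q_m$, and the sum runs over the later spikes at $t_m+x$ with $3u\le x\le1/2$. We expand the square according to the number of distinct spikes involved, and apply (20).

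The terms with one spike in $Q_m$ and one later spike contribute at most
$$Cu\int_{3u}^{1/2}x^{2H-1}x^{-2H}dx\lesssim u\Lambda.$$
Those with two spikes in $Q_m$ and one later spike contribute at most
$$Cu^{1+2H}\int_{3u}^{1/2}x^{-1}x^{-2H}dx\lesssim u.$$
If there are two later spikes, at $x$ and $x+d$, the factor $x^{-2H}$ in these integrals is replaced by at most
$$Cx^{-H}\int_0^\infty\frac{d^{\,2H-1}}{(x+d)^{3H}}\,\mathrm dd\lesssim x^{-2H}.$$
The same bounds therefore apply, and
$$E\,S_{m,i}^2\lesssim u\Lambda.\tag{28}$$

### The lower bound in Theorem 1

The neurons are independent given $X$, so (26)–(28) give
$$E\,a_mS_m\gtrsim Nu^{1+H}\Lambda,\qquad E\,S_m^2\lesssim Nu\Lambda+(Nu^{1+H}\Lambda)^2.$$
For $u=u_N$ we have $Nu^{1+2H}\Lambda\asymp1$, and the two terms on the right are comparable. Every term of the last sum in (24) is then bounded below by a positive constant. Hence $I_N\gtrsim T/u_N$.

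The statistics $S_m$ use only spikes that lie within $\sqrt{u_N}$ of another spike of the same neuron. By (20), their expected number is $O(NTu_N^H)$, while the expected total is of order $NT$. ∎

## Appendix E: Information in Poisson neurons

We prove Theorem 3, using $X_0$ in Appendix A. For positive $C^1$ rate functions, the Poisson likelihood is positive and $C^1$ in $b$. Its score is linear in $k$ and conditionally centered, and
$$J(k)=\sum_i\int_0^TE\,\frac{\big(k(t)\,\partial_1R_i+k'(t)\,\partial_2R_i\big)^2}{R_i}\,dt.$$

For the rates (8), $|\nabla\log R_i|\lesssim1+|\theta_i-x|+|x'|$, and hence $|\nabla R_i|^2/R_i\lesssim(1+|x'|)^3$. Thus $J(k)\lesssim N\int_0^T(k^2+k'^2)\,dt$, and $J_u\lesssim Nu^{1+2H}$. For LN neurons the term in $k'$ is absent, so $J_u\lesssim Nu^{3+2H}$. Both upper bounds follow from (13).

For the lower bound in (a), use (24) with $S_{m,i}=\sum_{t\in D_i}e_m(t)$. The mean $E\,\partial_2R_i$ is half the density of $g_i(0)$ at $\theta_i$, which is bounded below. Also $\int e_mh_m=0$. Gaussian integration by parts therefore gives
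$$E\,a_mS_{m,i}=c_1\,(E\,\partial_2R_i)\int e_mh_m'\,dt\gtrsim u^{1+H}.$$
Since $\int e_m=0$ and $|\nabla R_i|\lesssim1+|x'|$, the argument for (27) gives $\|E[S_{m,i}\mid X_0]\|_{L^2}\lesssim u^{1+H}$. The Poisson variance satisfies $E\operatorname{Var}(S_{m,i}\mid X_0)\lesssim u$. Hence
$$E\,S_m^2\lesssim Nu+N^2u^{2+2H}.$$
Taking $u=N^{-1/(1+2H)}$ in (24) gives $I_N\gtrsim T/u$. ∎
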